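\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Eq}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Tie}{\operatorname{Tie}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\id}{\mathrm{id}}

\title{\sc Similarity of Information without Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basak, Deb and Kuvalekar show that, with finitely many signals, concentrating information along the diagonal expands the equilibrium set of affine binary-action coordination games. We determine whether any change in dependence can do this when two agents never receive exactly the same signal. Fix the nondecreasing aggregator through which others' actions enter payoffs, and compare exchangeable, tie-free signal distributions with the same marginal. With finitely many agents, some change preserves all cutoff equilibria of all private-value games, and adds one in some game, if and only if the aggregator is \emph{not} affine. With a continuum of agents (and a right-continuous aggregator with no jump at full participation), such a change exists if and only if the aggregator is \emph{not} a two-sided power function, a class that includes linear and regime-change payoffs. Such a change is never an increase in the supermodular order. When ties are allowed, we sharply bound the effect of the contour-set order by the increase in the probability of a tie.

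\medskip
\noindent\textit{Keywords:} coordination games, information similarity, continuous signals.

\noindent\textit{JEL Codes:} C72, D82, D83.
\end{abstract}

\section{Introduction}

Recommendation algorithms and social media lead different people to see much the same news. One expects this to make it easier for them to act together, for instance to run on a bank. \citet{BDK26}, henceforth BDK, turn this expectation into a test for notions of similarity. Holding fixed what each agent knows about fundamentals, more similar information should preserve every symmetric pure equilibrium of every binary-action coordination game. They show that correlation and the supermodular order fail the test. For finitely many signals and affine payoffs, they identify the order that passes it, Concentration Along the Diagonal (CAD). Because CAD rewards only identical signals, they also introduce a weaker contour-set order (cCAD), which is meant to capture signals that are merely close and which governs cutoff equilibria.

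In many applications signals are continuous, and identical signals have probability zero. We ask whether \emph{any} order can pass the test in that case. To give it the best chance, we test only cutoff equilibria, and we allow the order to be tailored to a single \emph{aggregator}, the function $h$ through which the actions of others enter payoffs. The following example shows that the answer depends on $h$.

\subsection*{\small Ties and Coordination: An example}

Three depositors receive signals that are uniform on $[0,1]$. Low signals are bad news, and under cutoff $c$ a depositor runs when her signal is at most $c$. Her gain from running at signal $s$ is $\alpha(s)+\beta(s)$ if both other depositors run and $\alpha(s)$ otherwise, where $\beta\ge0$.

Under $\F$ the signals are independent. Under $\G$ they are modified in one respect: whenever exactly two signals lie below $\frac12$, those two fall on the same side of $\frac14$. Formally, $\G$ has density
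\[
1+\varphi(s_1)\varphi(s_2)\ind_{s_3>1/2}+\varphi(s_1)\varphi(s_3)\ind_{s_2>1/2}+\varphi(s_2)\varphi(s_3)\ind_{s_1>1/2},
\]
where $\varphi=\ind_{[0,1/4]}-\ind_{(1/4,1/2]}$. Under $\F$, every depositor assigns probability $c^2$ to both others running. Under $\G$, this probability is
\[
c^2+\min\{c,\tfrac12-c\}^2\quad\text{if } c<\tfrac12<s,\qquad\text{and}\qquad c^2\quad\text{otherwise.}
\]
Moving from $\G$ to $\F$ affects only depositors who are supposed to stay, and it makes them more willing to stay. So every cutoff equilibrium survives, whatever $\alpha$ and $\beta$ are. New ones also appear. If $\beta=1$ and $\alpha(s)=-\frac1{16}-\frac1{100}(s-\frac14)$, the cutoff $\frac14$ is an equilibrium under $\F$ but not under $\G$.

Thus a change without ties can pass the test, although this one does so by making information \emph{less} similar. It also relies on the curvature of payoffs. At cutoff $\frac14$, the probability that a runner assigns to a given other depositor running falls from $\frac38$ to $\frac14$, so the change would fail the test if payoffs were linear in the number of runners.

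\medskip

Call a change in information a \emph{strict expansion} if it keeps the marginal distribution of signals, preserves all cutoff equilibria of all private-value games with aggregator $h$, and adds a cutoff equilibrium in some such game. Our first result, Theorem~\ref{thm:main}, determines exactly when exchangeable, tie-free information admits a strict expansion. With finitely many agents, it does if and only if $h$ is not affine. The affine case, for which CAD and cCAD were designed, is therefore the only one in which nothing can be done. With a continuum of agents, where we take $h$ right-continuous and without a jump at full participation, the impossibility covers more aggregators. It holds precisely when $h$ is a power function on each side of some interior point, with a common exponent. Linear payoffs have exponent one and regime-change payoffs have exponent zero. For every other aggregator we construct a strict expansion.

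Our second result, Theorem~\ref{thm:sm}, shows that these expansions cannot come from greater interdependence in the usual sense. For every aggregator and population size, no tie-free increase in the supermodular order is a strict expansion. BDK open their paper with one supermodular increase that destroys an equilibrium. Without ties, every supermodular increase that matters for cutoff equilibria destroys one in some game.

Our third result, Theorem~\ref{thm:ties}, allows ties and so applies to BDK's own finite model. A cCAD increase raises the probability that two agents act alike under a cutoff strategy by at most the increase in the probability that their signals are identical. We also allow the cCAD inequalities to fail by a given amount, and obtain the optimal constants. We then extend the impossibility results to common-value games with exponential-family signals, locally Lipschitz beliefs and at least four states, and apply them to normal signals.

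As in BDK, the test ranges over all $\alpha$ and all $\beta\ge0$. The games that destroy equilibria need not have payoffs monotone in the signal or the state.

\subsection{Related Literature}

The closest paper is BDK. The test, the class of games and the cCAD order are theirs, and our Lemma~\ref{lem:sign} adapts their argument to general signals and a fixed aggregator. \citet{BDK24} apply CAD to collective action, and the bivariate order goes back to \citet{M90}. See \citet{MS02} and \citet{MSt12} for other dependence orders, and \citet{G00} and \citet{BM16} for other comparisons of information by inclusion of equilibrium sets. \citet{AK25} give a different, dynamic reason why correlation can hinder coordination.

Our impossibility proofs start from an idea that is familiar in global games: on average, agents cannot be optimistic about their own rank. It appears as the Laplacian property in \citet{MS03}, as the belief constraint in \citet{SS12}, and in the rank beliefs of \citet{MSY16}. We express it through a potential \citep{MoSh96}, whose role in equilibrium selection is developed by \citet{FMP03} and \citet{OT20}. Lemma~\ref{lem:potential} is a version of this idea. Our contribution is to find the aggregators for which this restriction on marginal types freezes the incentives of all types, and to construct expansions for the remaining ones.

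\section{Information Structures and Equilibrium Expansion}

There are $N\in\{2,3,\dots\}\cup\{\infty\}$ agents with real signals $s_i$, where $N=\infty$ stands for a continuum. For finite $N$, an \emph{information structure} $\F$ is an exchangeable distribution on $\R^N$, and $Y(c)$ denotes the number of signals that are at most $c$. For $N=\infty$, it is the law of a random distribution function $Y$. Given $Y$, signals are independent draws from $Y$, and $Y(c)$ is the fraction of signals that are at most $c$. We write $\mu$ for the marginal distribution of a signal.

\begin{definition}[\textbf{Ties}]
Let $\Tie(\F):=\F(s_1=s_2)$. We call $\F$ \textbf{tie-free} if $\Tie(\F)=0$.
\end{definition}

Every distribution with a joint density is tie-free. For $N=\infty$, a structure is tie-free exactly when $Y$ is almost surely continuous.

\subsection{Coordination games with a given aggregator}

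Each agent chooses whether to act. Let $A$ be the number of other agents who act, or their fraction if $N=\infty$. An \emph{aggregator} is a nondecreasing, nonconstant real function $h$ on $\{0,\dots,N-1\}$, or on $[0,1]$ if $N=\infty$. In the latter case we assume throughout that $h$ is right-continuous, and continuous at $1$. A \emph{private-value game} $\Gamma$ with aggregator $h$ consists of bounded Borel functions $\alpha$ and $\beta\ge0$. The net payoff from acting at signal $s$ is
\[
\alpha(s)+\beta(s)h(A).
\]
We do not require distinct signals (or, later, distinct states) to have distinct payoffs.

Under cutoff $c\in\R$, an agent acts if and only if her signal is at most $c$.\footnote{BDK let high signals act. Reversing the order of signals translates between the two conventions.} Let $A(c)$ be the resulting aggregate faced by agent $1$, and put
\[
B_\F(s,c):=\E_\F[\,h(A(c))\mid s_1=s\,].
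\]
The cutoff $c$ is an \emph{equilibrium} if $\alpha(s)+\beta(s)B_\F(s,c)$ is nonnegative for $\mu$-almost all $s\le c$ and nonpositive for $\mu$-almost all $s>c$. Let $\Eq(\Gamma,\F)$ be the set of equilibrium cutoffs. Maximal and minimal participation, $\overline V(\Gamma,\F)$ and $\underline V(\Gamma,\F)$, are the supremum and infimum of $\mu((-\infty,c])$ over this set. Following BDK, they equal $0$ and $1$, respectively, if the set is empty.

\begin{definition}[\textbf{Expansion}]
Fix $N$ and $h$. We say that $\F$ \textbf{expands} $\G$ if they have the same marginal and $\Eq(\Gamma,\F)\supseteq\Eq(\Gamma,\G)$ for all private-value games $\Gamma$ with aggregator $h$. The expansion is \textbf{strict} if the inclusion is strict for some $\Gamma$.
\end{definition}

\subsection{Expansion in terms of beliefs}

\begin{lemma}\label{lem:sign}
Let $\F$ and $\G$ have the same marginal $\mu$, and let $\Delta:=B_\F-B_\G$. The following are equivalent.
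\begin{enumerate}
\item $\F$ expands $\G$.
\item $\overline V(\Gamma,\F)\ge\overline V(\Gamma,\G)$ and $\underline V(\Gamma,\F)\le\underline V(\Gamma,\G)$ for all private-value games $\Gamma$ with aggregator $h$.
\item For every $c$, we have $\Delta(s,c)\ge0$ for $\mu$-almost all $s\le c$, and $\Delta(s,c)\le0$ for $\mu$-almost all $s>c$.
\end{enumerate}
An expansion is strict if and only if, for some $c$, $\Delta(\cdot,c)$ is not almost everywhere zero.
\end{lemma}

For affine $h$, the third condition says that each type assigns weakly more probability to another agent's signal lying in any half-line that contains her own. With finitely many signals this is BDK's definition of cCAD, and we use the same name in general.

\section{The Limits of Equilibrium Expansion}

\subsection{When can tie-free information expand the equilibrium set?}

\begin{definition}[\textbf{Power aggregators}]
An aggregator on $[0,1]$ is a \textbf{power aggregator} if there are $y_0\in(0,1)$, $p\ge0$, $k_-,k_+\ge0$ and $h_0\in\R$ such that
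\[
h(y)=\begin{cases}h_0-k_-(y_0-y)^p&\text{if }y<y_0,\\ h_0+k_+(y-y_0)^p&\text{if }y>y_0.\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:main}
Fix $N$ and an aggregator $h$. There are tie-free information structures $\F$ and $\G$ such that $\F$ strictly expands $\G$ if and only if
\begin{enumerate}
\item $N<\infty$ and $h$ is not affine, or
\item $N=\infty$ and $h$ is not a power aggregator.
\end{enumerate}
In the first case, $\G$ can be any exchangeable distribution whose density is bounded away from zero on $[0,1]^N$, and $\F$ can be chosen with a density. In the second case, $Y$ can be chosen almost surely absolutely continuous under both structures.
\end{theorem}

The appendix contains the proof. To explain it, we introduce three functions of total participation:
\[
\begin{array}{llll}
N<\infty:& W(m)=\sum_{k=0}^{m-1}h(k),& P(m)=m\,h(m-1),& Q(m)=-(N-m)h(m),\\[4pt]
N=\infty:& W(y)=\int_0^yh,& P(y)=y\,h(y),& Q(y)=-(1-y)h(y),
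\end{array}
\]
with $P(0)=Q(N)=0$ in the first line. For a function $f$, write
\[
\delta_c[f]:=\E_\F f(Y(c))-\E_\G f(Y(c)).
\]
Equal marginals imply $\delta_c[f]=0$ for affine $f$. Summing over agents, or conditioning on $Y$ if $N=\infty$, gives
\begin{equation}\label{eq:gains}
\delta_c[P]=n\int_{s\le c}\Delta(s,c)\,d\mu,\qquad
\delta_c[Q]=-n\int_{s>c}\Delta(s,c)\,d\mu,
\end{equation}
where $n=N$ for finite $N$ and $n=1$ otherwise. These are the total gains in the incentive to comply among those who act and among those who do not. In an expansion both are nonnegative, and the expansion is strict exactly when one of them is positive for some $c$. The function $W$ is the potential, and without ties its expectation cannot move.

\begin{lemma}\label{lem:potential}
If $\F$ and $\G$ are tie-free and $\F$ expands $\G$, then $\delta_c[W]=0$ for all $c$.
\end{lemma}

Intuitively, an agent must become more willing to act if the cutoff is just above her signal, and less willing if it is just below. Without ties these two cutoffs induce almost the same behavior by others. Hence the incentive of a marginal type is unchanged, and integrating over marginal types gives $W$.

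It follows that no strict expansion exists if
\begin{equation}\label{eq:balance}
\lambda_1P+\lambda_2Q=\gamma W+\text{an affine function}\qquad\text{for some }\lambda_1,\lambda_2>0,\ \gamma\in\R.
\end{equation}
For finite $N$, this is a difference equation whose nondecreasing solutions are affine. For $N=\infty$, it is a differential equation with a singular point, and its solutions are the power aggregators.

The main work is to show that \eqref{eq:balance} is the only obstruction. When it fails, we can perturb the distribution of $Y(c)$ so that both total gains are nonnegative, one is positive, and the potential is unchanged. But the perturbations for different $c$ must come from a single information structure, and no individual type may lose. For finite $N$ we achieve this by generalizing the opening example. For $N=\infty$ we show that the curvature of $h$ lets us redistribute the gains across types in any smooth way that vanishes to second order at the marginal type (Lemma~\ref{lem:kernel}).

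\subsection{Expansion and interdependence}

Recall that $\F$ dominates $\G$ in the \emph{supermodular order} if it gives a weakly higher expectation to every bounded measurable supermodular function of finitely many signals.

\begin{theorem}\label{thm:sm}
Fix any $N$ and any aggregator $h$. If $\F$ and $\G$ are tie-free and $\F$ dominates $\G$ in the supermodular order, then $\F$ does not strictly expand $\G$.
\end{theorem}

So a tie-free supermodular increase either leaves the cutoff equilibria of every game with aggregator $h$ unchanged, or destroys one in some such game. In the latter case, by Lemma~\ref{lem:sign}, it lowers maximal participation or raises minimal participation in some game. The reason is that a supermodular increase spreads out $Y(c)$, while $W$ is convex. By Lemma~\ref{lem:potential}, the spread must occur where $W$ is affine, and there it cannot help one group without harming the other.

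\begin{remark}\label{rem:pairs}
The opening example is typical of three agents. If $N=3$, every tie-free expansion strictly lowers the probability that two agents act alike, at each cutoff at which it changes incentives. This does not extend to larger groups. For $N=4$ and $h=\ind_{A\ge1}$, there is a tie-free strict expansion that raises the joint distribution function of each pair of signals, weakly everywhere and strictly somewhere. Hence the supermodular order in Theorem~\ref{thm:sm} cannot be replaced by pairwise concordance.
\end{remark}

\subsection{How much do ties allow?}

We now allow arbitrary ties, and also allow the cCAD inequalities to fail by a margin. For $\eta\ge0$, say that $\F$ is \emph{cCAD higher than $\G$ up to $\eta$} if they have the same marginal and, for every half-line $K$ of the form $(-\infty,c]$ or $(c,\infty)$,
\[
\F(s_2\in K\mid s_1=s)\ge\G(s_2\in K\mid s_1=s)-\eta\qquad\text{for $\mu$-almost all }s\in K.
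\]
If $h$ is the share of others who act and $\beta=1$, this says that no type's incentive to follow a cutoff strategy falls by more than $\eta$. Let $\pi_\F(c)$ be the probability that agents $1$ and $2$ take the same action under cutoff $c$.

\begin{theorem}\label{thm:ties}
Let $\F$ be cCAD higher than $\G$ up to $\eta$, and let $\tau:=\Tie(\F)-\Tie(\G)$. Then, for all $a$ and $c$,
\begin{align}
\pi_\F(c)-\pi_\G(c)&\le\tau+2\eta,\label{eq:agree}\\
\big|\F(s_1\le a,s_2\le c)-\G(s_1\le a,s_2\le c)\big|&\le\tfrac{\tau}{2}+2\eta.\label{eq:cdf}
\end{align}
Neither coefficient in \eqref{eq:agree} can be lowered.
\end{theorem}

With $\eta=0$, a cCAD increase that does not make ties more likely leaves the distribution of each pair of signals unchanged. Refining a finite signal space until ties are rare therefore makes the effect of cCAD on these distributions vanish. With $\tau=0$, raising the probability of acting alike by $\varepsilon$ requires $\eta\ge\varepsilon/2$. The losses are thus of the same order as the gain.

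\section{Applications}

\subsection{Common-value games}

BDK study cutoff equilibria in common-value games. With finitely many states such games have only finitely many parameters, so one might hope that their test is easier to pass. BDK's converse assumes affinely independent posteriors, which is impossible when there are more signals than states. The next result provides a substitute.

Let $\Theta\subset\R$ be a finite set of states with a full-support prior. An information structure is now a family $\F=(\F^\theta)_{\theta\in\Theta}$. A \emph{common-value game} has net payoff $\alpha(\theta)+\beta(\theta)h(A)$ with $\beta\ge0$. Cutoff equilibria are defined as before, using the expected net payoff given one's signal.

\begin{proposition}\label{prop:common}
Let $|\Theta|\ge4$. Suppose that $\F^\theta$ and $\G^\theta$ both have marginal density proportional to $e^{\theta s}m(s)$, where $m$ is positive and smooth on $\R$. Suppose also that $B_{\F^\theta}(\cdot,c)$ and $B_{\G^\theta}(\cdot,c)$ are locally Lipschitz for all $\theta$ and $c$. Then $\Eq(\Gamma,\F)\supseteq\Eq(\Gamma,\G)$ for all common-value games with aggregator $h$ if and only if $\F^\theta$ expands $\G^\theta$ for every $\theta$.
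\end{proposition}

Under these assumptions, the impossibility half of Theorem~\ref{thm:main} and Theorem~\ref{thm:sm} apply to common-value games, state by state. So does the construction for finite $N$, which has smooth beliefs when it starts from conditionally independent signals. For $N=\infty$, we prove strictness of our construction only for private-value games.

\subsection{Normal signals}

Let $s_i=\theta+\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_i$, where $Z$ and the $Z_i$ are independent standard normal variables. Raising $\rho$ is the usual way to make signals more similar while keeping their marginals.

\begin{proposition}\label{prop:normal}
Fix any $N$, any aggregator $h$, and distinct $\rho,\rho'\in(0,1)$. For fixed $\theta$, some private-value game with aggregator $h$ has a cutoff equilibrium under $\rho$ that is not an equilibrium under $\rho'$. If $\theta$ is drawn from a finite set with at least four elements, the same is true of some common-value game.
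\end{proposition}

\subsection{Regime change}

Let $h(A)$ be the probability that a regime falls when $A$ agents attack it. With a continuum of agents, Theorem~\ref{thm:main} rules out tie-free strict expansions if the regime's threshold is a known $y_0\in(0,1)$, and also if it is uniform on $[0,1]$. They exist in the intermediate case in which the threshold is uniform on $[y_1,y_2]$ with $0<y_1<y_2<1$. They also exist for every known threshold in $\{1,\dots,N-1\}$ when $3\le N<\infty$. For this question, then, the continuum model and the finite models give opposite answers.

\subsection{Congestion}

In a congestion game, $\beta<0$. For structures with the same marginal, the third condition of Lemma~\ref{lem:sign} implies $\Eq(\Gamma,\F)\subseteq\Eq(\Gamma,\G)$ in all such games. The game with $\beta=-1$ and $\alpha=B_\F(\cdot,c)$ gives the converse. Theorem~\ref{thm:main} therefore also determines when a tie-free change can shrink the set of cutoff equilibria in all private-value congestion games with aggregator $h$, and strictly in some.

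\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:sign}}

Since $\beta\ge0$, (3) implies (1), and clearly (1) implies (2). Suppose that (3) fails at $c$. Let $I$ be a set of positive $\mu$-measure, lying on one side of $c$, on which $\Delta(\cdot,c)$ has the wrong strict sign. Take $\beta=1$ and $L>\sup|h|$. Set $\alpha=-B_\G(\cdot,c)$ on $I$. Outside $I$, set $\alpha=L$ for $s\le c$ and $\alpha=-L$ for $s>c$. Then $c\in\Eq(\Gamma,\G)$.

Suppose $I\subseteq(-\infty,c]$. In any equilibrium under $\F$, almost no type above $c$ acts, so the aggregate is almost surely at most $A(c)$. Almost every type in $I$ then has net payoff at most $\Delta(s,c)<0$ and does not act. Hence $\overline V(\Gamma,\F)\le\mu((-\infty,c])-\mu(I)<\overline V(\Gamma,\G)$. If $I\subseteq(c,\infty)$, the symmetric argument gives $\underline V(\Gamma,\F)\ge\mu((-\infty,c])+\mu(I)>\underline V(\Gamma,\G)$. So (2) fails.

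Finally, an expansion is not strict exactly when $\G$ also expands $\F$. By (3), this means that $\Delta(\cdot,c)=0$ almost everywhere for each $c$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Fix $c$ and an integer $j\ge1$. For $s\le c$, let $s^-<s\le s^+$ be the adjacent points of the grid $c+\mathbb Z/j$. Apply Lemma~\ref{lem:sign} on each grid interval, with its two endpoints as cutoffs, and sum. This gives
\begin{equation}\label{eq:squeeze}
(\E_\F-\E_\G)\big[\ind_{s_1\le c}\,h(A(s_1^-))\big]\le0\le(\E_\F-\E_\G)\big[\ind_{s_1\le c}\,h(A(s_1^+))\big].
\end{equation}
We show that both sides tend to $\delta_c[W]/n$ as $j\to\infty$.

For finite $N$, let $r_i$ be the number of signals strictly below $s_i$. Since there are no ties, almost surely $A(s_1^\pm)=r_1$ for all large $j$, and $\sum_i\ind_{s_i\le c}\,h(r_i)=W(Y(c))$. Exchangeability and bounded convergence give the claim.

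For $N=\infty$, condition on $Y$. The conditional expectations of the two bracketed terms in \eqref{eq:squeeze} are lower and upper Riemann sums for $\int_0^{Y(c)}h=W(Y(c))$. They differ by at most $(h(1)-h(0))\sup_t[Y(t+1/j)-Y(t)]$. This tends to zero because $Y$ is a continuous distribution function, and bounded convergence again applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}: impossibility}

If $N$ is finite and $h$ is affine, then $P+Q-4W$ is affine. If $N=\infty$ and $h$ is a power aggregator, then $(y-y_0)(h(y)-h_0)=(1+p)\int_{y_0}^y(h-h_0)$ for every $y\in[0,1]$. Therefore
\[
(1-y_0)P(y)+y_0Q(y)=(y-y_0)h(y)=(1+p)W(y)+\text{an affine function}.
\]
In both cases \eqref{eq:balance} holds. For a tie-free expansion, Lemma~\ref{lem:potential} gives $\lambda_1\delta_c[P]+\lambda_2\delta_c[Q]=0$ for all $c$. Both terms are nonnegative, so both vanish. By \eqref{eq:gains} and Lemma~\ref{lem:sign}, the expansion is not strict. \qed

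\subsection{Proof of Theorem~\ref{thm:main}: construction for finite $N$}\label{app:finite}

For $k=1,\dots,N-1$, define
\[
d_k=h(k)-h(k-1),\qquad u_k=(k-1)(d_k-d_{k-1}),\qquad v_k=(N-1-k)(d_k-d_{k+1}),
\]
where $u_1=v_{N-1}=0$. Suppose that $h$ is not affine, so that the vector $d\ge0$ is not constant.

\medskip\noindent\textbf{Step 1: There is $w\in\R^{N-1}$ with $w\cdot d=0$ such that $w\cdot u$ and $w\cdot v$ are nonnegative and not both zero.}

Otherwise the subspace $\{(w\cdot u,w\cdot v):w\cdot d=0\}$ of $\R^2$ is either $\{0\}$ or a line of negative slope. It is then orthogonal to some $(\lambda_1,\lambda_2)$ with positive entries, so $\lambda_1u+\lambda_2v=\gamma d$ for some $\gamma$. Choose a maximizer $k$ of $d$ that is adjacent to a non-maximizer. Then $\lambda_1u_k+\lambda_2v_k>0$, so $\gamma>0$. Now choose a minimizer $k$ adjacent to a non-minimizer. Then $\gamma d_k=\lambda_1u_k+\lambda_2v_k<0$, which contradicts $d_k\ge0$.

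\medskip\noindent\textbf{Step 2: The perturbation.}

Let $f_L$ and $f_R$ be smooth probability densities with compact supports in $(0,\frac13)$ and $(\frac23,1)$. Let $\psi\ge0$ be smooth and nonzero, with compact support in $(\frac13,\frac23)$. Let $D_k$ be the average, over all permutations of the $N$ coordinates, of
\[
\psi'\otimes\psi'\otimes f_L^{\otimes(k-1)}\otimes f_R^{\otimes(N-1-k)}.
\]
Obtain $\F$ by adding $\varepsilon\sum_kw_kD_k$ to the density of $\G$. Since $\int\psi'=0$ and each product has two such factors, all one-dimensional marginals of $D_k$ vanish. For small $\varepsilon>0$, $\F$ is therefore an exchangeable distribution with a density and with the same marginal as $\G$.

We compute $\Delta(s,c)\mu(ds)$ by integrating $h(A(c))$ against the perturbation over $s_2,\dots,s_N$. At least one of these agents carries a factor $\psi'$. If $c\notin(\frac13,\frac23)$, her action is constant on the support of $\psi'$, and the integral is zero.

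Let $c\in(\frac13,\frac23)$. Agents with factor $f_L$ act and agents with factor $f_R$ do not. Integrating out a factor $\psi'$ takes a first difference of $h$ and multiplies by $\psi(c)$. In $D_k$, agent $1$ carries $\psi'$, $f_L$ and $f_R$ with probabilities $2/N$, $(k-1)/N$ and $(N-1-k)/N$. The corresponding integrals over the others are $\psi(c)d_k$, $\psi(c)^2(d_k-d_{k-1})$ and $\psi(c)^2(d_{k+1}-d_k)$. Hence
\[
\Delta(s,c)\,\mu(ds)=\frac{\varepsilon}{N}\Big[2(w\cdot d)\psi'(s)\psi(c)+\psi(c)^2\big((w\cdot u)f_L(s)-(w\cdot v)f_R(s)\big)\Big]ds .
\]
The first term is zero. The rest is nonnegative for $s\le c$, nonpositive for $s>c$, and not identically zero when $\psi(c)\ne0$. By Lemma~\ref{lem:sign}, $\F$ strictly expands $\G$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: construction for $N=\infty$}

A \emph{path} is an absolutely continuous nondecreasing function on a compact interval. Sets of paths carry the Borel structure of the uniform norm. Let $\mathcal Y$ be the set of paths from $(-2,0)$ to $(3,1)$, regarded as distribution functions on $\R$. For a finite signed measure $D$ on $\mathcal Y$, with total variation norm $\|D\|$, put
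\[
K_D(a,c):=\int Y(a)\,h(Y(c))\,dD .
\]
Call $D$ \emph{neutral} if $\int Y(a)\,dD=0$ for all $a$. Taking $a=3$ shows that a neutral measure has total mass zero. For $\xi\in C_c^\infty(0,1)$, write
\[
\ell_\xi(f):=-\int_0^1f(y)\xi'(y)\,dy .
\]
Let $\id$ be the identity function, and let $\TV(\varphi)$ be the total variation of a function $\varphi$. We first prove two lemmas.

\begin{lemma}\label{lem:paths}
Let $0\le y_1<y_2\le1$ and $\xi\in C_c^\infty(y_1,y_2)$. There is a constant $C$ with the following property. For all $t_1<t_2$ and every absolutely continuous $\varphi$ on $[t_1,t_2]$ that vanishes at both ends, there is a signed measure $D$ on paths from $(t_1,y_1)$ to $(t_2,y_2)$ such that $\|D\|\le C\,\TV(\varphi)$ and
\[
\int f(Y(a))\,dD=\varphi(a)\,\ell_\xi(f)\qquad\text{for all $a\in[t_1,t_2]$ and all bounded Borel }f.
\]
\end{lemma}

\begin{proof}
An affine change of the vertical coordinate reduces to $[y_1,y_2]=[0,1]$. Fix $\varepsilon>0$ such that $\varepsilon\|\xi\|_\infty$ and $\varepsilon\|\xi'\|_\infty$ are at most $\frac14$. If $\varphi=0$, take $D=0$. Otherwise, by homogeneity, assume $\TV(\varphi)=\varepsilon$. Let $\sigma(a)\in[0,1]$ be the variation of $\varphi$ on $[t_1,a]$ divided by $\varepsilon$. Then $\sigma$ is absolutely continuous and $|\varphi|\le\varepsilon\min\{\sigma,1-\sigma\}\le2\varepsilon\sigma(1-\sigma)$. For $y\in[0,1]$, define
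\[
\Pi(y,a)=\sigma(a)+(\tfrac12-y)\,\sigma(a)(1-\sigma(a))+\varphi(a)\xi(y).
\]
Then $\Pi(y,t_1)=0$, $\Pi(y,t_2)=1$, and for $a\le a'$,
\begin{equation}\label{eq:Pi}
0\le\Pi(y,a')-\Pi(y,a)\le2(\sigma(a')-\sigma(a)),\qquad \partial_y\Pi\le-\tfrac12\sigma(1-\sigma).
\end{equation}
For $x\in(0,1)$, let $Y_x(a)$ be the Lebesgue measure of $\{y\in[0,1]:\Pi(y,a)>x\}$. By \eqref{eq:Pi}, $Y_x$ is nondecreasing, equals $0$ when $\sigma\le x/2$, and equals $1$ when $\sigma>(1+x)/2$. Moreover, when $0<\sigma(a)<1$,
\[
Y_x(a')-Y_x(a)\le\frac{4(\sigma(a')-\sigma(a))}{\sigma(a)(1-\sigma(a))}.
\]
So $Y_x$ is a Lipschitz function of $\sigma$, and hence a path from $(t_1,0)$ to $(t_2,1)$.

If $x$ is uniform, then $Y_x(a)>y$ has probability $\Pi(y,a)$ for $y\in[0,1)$. Let $D$ be the law of $Y_x$ minus the law obtained in the same way after dropping the term $\varphi(a)\xi(y)$ from $\Pi$. Then $\|D\|\le2$, the total mass of $D$ is zero, and $D(Y(a)>y)=\varphi(a)\xi(y)$. So $Y(a)$ has signed density $-\varphi(a)\xi'$ under $D$, and we can take $C=2/\varepsilon$.
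\end{proof}

\begin{lemma}\label{lem:kernel}
Suppose that $h$ is not affine. Let $R$ be smooth on $\R^2$ and zero outside $[-1,2]^2$, with $R(c,c)=\partial_aR(c,c)=0$ for all $c$. Then $R=K_D$ for some neutral $D$.
\end{lemma}

\begin{proof}
Since $h$ is not affine, and so not almost everywhere equal to an affine function, there is $\xi\in C_c^\infty(0,1)$ with $\ell_\xi(\id)=0$ and $\ell_\xi(h)=1$. Choose $0<y_-<y_+<1$ such that $\xi$ is supported in $(y_-,y_+)$. Choose $\zeta_-\in C_c^\infty(0,y_-)$ and $\zeta_+\in C_c^\infty(y_+,1)$ with integral one, so that $\ell_{\zeta_\pm}(\id)=1$.

We first realize products. Let $t\in(-2,3)$, and let $\varphi$ and $\psi$ be absolutely continuous, with one of them vanishing outside $(-2,t)$ and the other outside $(t,3)$. We claim that there is a neutral $D$ with
\begin{equation}\label{eq:block}
K_D(a,c)=\varphi(a)\psi(c),\qquad\|D\|\le C'\,\TV(\varphi)\TV(\psi),
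\end{equation}
where $C'$ does not depend on $t$, $\varphi$ or $\psi$.

Suppose that $\varphi$ is the function on the left. Apply Lemma~\ref{lem:paths} to $(\varphi,\zeta_-)$ on paths from $(-2,0)$ to $(t,y_-)$, and to $(\psi,\xi)$ on paths from $(t,y_-)$ to $(3,1)$. Let $D$ be the image of the product of the two measures under concatenation. Each factor has total mass zero, so any bounded function of one segment alone integrates to zero. Thus $D$ is neutral, and $K_D(a,c)=0$ when $a$ and $c$ are on the same side of $t$. In the remaining cases,
\[
K_D(a,c)=\begin{cases}\varphi(a)\ell_{\zeta_-}(\id)\cdot\psi(c)\ell_\xi(h)=\varphi(a)\psi(c)&\text{if }a\le t\le c,\\
\varphi(c)\ell_{\zeta_-}(h)\cdot\psi(a)\ell_\xi(\id)=0&\text{if }c\le t\le a.\end{cases}
\]
This proves \eqref{eq:block}. If $\psi$ is on the left, join the segments at $(t,y_+)$, using $(\psi,\xi)$ on the first and $(\varphi,\zeta_+)$ on the second. The same computation applies.

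We now decompose $R$ into such products. Taylor's formula gives $R(a,c)=(c-a)^2S(a,c)$, where $S$ is smooth and zero outside $[-1,2]^2$. Expand $S$ in a real Fourier series on $[-2,3]^2$, and multiply in each variable by a function in $C_c^\infty(-2,3)$ that equals one on $[-1,2]$. The Fourier coefficients decay faster than any power, so
\[
S(a,c)=\sum_j\varphi_j(a)\psi_j(c),\qquad\varphi_j,\psi_j\in C_c^\infty(-2,3),\qquad\sum_j\|\varphi_j\|_{C^1}\|\psi_j\|_{C^1}<\infty .
\]
Since $\int_0^1\sqrt{x(1-x)}\,dx=\pi/8$, for $a,c\in[-2,3]$ we also have
\[
(c-a)^2=\frac8\pi\int_{-2}^3\Big[\sqrt{(t-a)_+}\sqrt{(c-t)_+}+\sqrt{(a-t)_+}\sqrt{(t-c)_+}\Big]dt .
\]
Multiplying these expressions writes $R$ as a sum over $j$, and an integral over $t$, of products of the form in \eqref{eq:block}. The factors, such as $\varphi_j(a)\sqrt{(t-a)_+}$, are absolutely continuous. Their variations are at most a constant times $\|\varphi_j\|_{C^1}$ or $\|\psi_j\|_{C^1}$, uniformly in $t$. The explicit paths in Lemma~\ref{lem:paths} are jointly Borel in $(t,x,a)$, so the measures in \eqref{eq:block} depend measurably on $t$. Integrating and summing them gives a finite neutral measure $D$, and $K_D=R$ by Fubini's theorem.
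\end{proof}

Now suppose that $h$ is not a power aggregator. In particular, it is not affine.

\medskip\noindent\textbf{Step 1: There is $\kappa\in C_c^\infty(0,1)$ with $\ell_\kappa(\id)=\ell_\kappa(W)=0$ such that $\ell_\kappa(P)$ and $\ell_\kappa(Q)$ are nonnegative and not both zero.}

Otherwise, as in Appendix~\ref{app:finite}, there is $y_0\in(0,1)$ such that $(1-y_0)\ell_\kappa(P)+y_0\ell_\kappa(Q)=0$ whenever $\ell_\kappa(\id)=\ell_\kappa(W)=0$. By linear algebra, there are $\gamma$ and $q$ such that every $\ell_\kappa$ annihilates
\[
(y-y_0)h(y)-\gamma W(y)-qy .
\]
This function is then constant almost everywhere, and by right-continuity everywhere on $(0,1)$. It follows that $h$ is continuous, and hence continuously differentiable, on $(0,1)\setminus\{y_0\}$. With $p=\gamma-1$, it satisfies
\[
(y-y_0)h'(y)=p\,h(y)+q .
\]
If $p\ne0$, then $h+q/p$ is a multiple of $|y-y_0|^p$ on each side of $y_0$. Since $h$ is bounded and nonconstant, $p>0$. If $p=0$, then $h-q\log|y-y_0|$ is constant on each side, and boundedness forces $q=0$. In either case monotonicity makes $h$ a power aggregator, a contradiction. We fix $\kappa$ as claimed and write $\ell=\ell_\kappa$.

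\medskip\noindent\textbf{Step 2: A measure with the right total gains.}

Let $\Lambda$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to the identity on the support of $\kappa$. Let $\chi\in C_c^\infty(0,1)$ be nonnegative, nonzero, and so small that $\|\chi\|_\infty\|\kappa'\|_\infty$ and $\|\chi'\|_\infty\|\kappa\|_\infty$ are at most $\frac12$. Then $T_a(z):=z-\chi(a)\kappa(z)$ is an increasing diffeomorphism of $\R$ that fixes every point outside $(0,1)$. Define
\[
Y^1_x(a)=\Lambda\big(T_a^{-1}(a+x)\big),\qquad Y^0_x(a)=\Lambda(a+x).
\]
Both are smooth in $(x,a)$. They are nondecreasing in $a$, because $z=T_a^{-1}(a+x)$ has derivative $(1+\chi'(a)\kappa(z))/(1-\chi(a)\kappa'(z))>0$. They coincide when $|x|\ge1$. When $|x|\le1$, both equal $0$ for $a\le-1$ and $1$ for $a\ge2$.

Let $D_0$ be the image of Lebesgue measure on $[-1,1]$ under $x\mapsto Y^1_x$, minus its image under $x\mapsto Y^0_x$. The substitutions $c+x=T_c(z)$ and $c+x=z$ give
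\begin{equation}\label{eq:onepoint}
\int f(Y(c))\,dD_0=\int_0^1f(\Lambda(z))\,(T_c'(z)-1)\,dz=\chi(c)\,\ell(f)
\end{equation}
for every bounded Borel $f$. In particular, $D_0$ is neutral.

The function $K_0:=K_{D_0}$ is smooth even though $h$ need not be. To see this, take $\omega\in C_c^\infty(\R)$ equal to one on $[-1,1]$, and write
\[
K_0(a,c)=\int_\R\omega(x)\big[Y^1_x(a)h(Y^1_x(c))-Y^0_x(a)h(Y^0_x(c))\big]dx .
\]
After the same two substitutions, $h$ enters only as $h(\Lambda(z))$. It multiplies a smooth function of $(a,c,z)$ whose support in $z$ is locally uniformly bounded, so we may differentiate under the integral any number of times.

By \eqref{eq:onepoint}, $K_0(c,c)=\chi(c)\ell(P)$. Also $\partial_aK_0(a,c)=\int Y'(a)h(Y(c))\,dD_0$, and so
\[
\int_{-\infty}^c\partial_aK_0(t,t)\,dt=\int W(Y(c))\,dD_0=\chi(c)\ell(W)=0 .
\]
Hence $\partial_aK_0(c,c)=0$ for all $c$. Finally, $K_0(a,c)=0$ if $a\le-1$, and by neutrality also if $c\notin(-1,2)$. If $a\ge2$, then $K_0(a,c)=\chi(c)\ell(h)=\chi(c)(\ell(P)-\ell(Q))$.

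\medskip\noindent\textbf{Step 3: Redistributing the gains.}

Choose a smooth function $g$ that equals $0$ on $(-\infty,-1]$, equals $\ell(P)$ on $[0,1]$, and equals $\ell(P)-\ell(Q)$ on $[2,\infty)$. By Step 1, $g$ is not constant, and we can take it nondecreasing on $[-1,0]$ and nonincreasing on $[1,2]$. By Step 2, the function $R(a,c)=g(a)\chi(c)-K_0(a,c)$ satisfies the hypotheses of Lemma~\ref{lem:kernel}. Adding the resulting measure to $D_0$ gives a neutral $D\ne0$ with
\[
K_D(a,c)=g(a)\chi(c).
\]
The positive and negative parts of $D$ have the same mass $M>0$. Let $\F$ and $\G$ be these parts divided by $M$. They are laws of absolutely continuous distribution functions, so they are tie-free. By neutrality they have the same marginal $\mu$. Since $\int_{s\le a}\Delta(s,c)\,d\mu=K_D(a,c)/M$, we obtain
\[
\Delta(s,c)\,\mu(ds)=M^{-1}\chi(c)\,g'(s)\,ds .
\]
This is zero if $\chi(c)=0$. If $\chi(c)>0$, then $c\in(0,1)$, and it is nonnegative for $s\le c$, nonpositive for $s>c$, and not identically zero. By Lemma~\ref{lem:sign}, $\F$ strictly expands $\G$. \qed

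\subsection{Proof of Theorem~\ref{thm:sm} and Remark~\ref{rem:pairs}}

Suppose that $\F$ expands $\G$, and fix $c$. A convex function of $\sum_i\ind_{s_i\le c}$ is supermodular in the signals. So $\delta_c[f]\ge0$ for every continuous convex $f$, where for $N=\infty$ we pass to the limit using the law of large numbers. It suffices to show that $\delta_c[P]=\delta_c[Q]=0$.

\medskip\noindent\textbf{Case 1: $N<\infty$.} Let $w_k=\delta_c[(\cdot-k)_+]\ge0$. For every $f$,
\[
\delta_c[f]=\sum_{k=1}^{N-1}w_k\big(f(k+1)-2f(k)+f(k-1)\big).
\]
Computing second differences, with $d,u,v$ as in Appendix~\ref{app:finite}, gives
\begin{equation}\label{eq:second}
\delta_c[W]=w\cdot d,\qquad\delta_c[P]=w\cdot(2d+u),\qquad\delta_c[Q]=w\cdot(2d+v).
\end{equation}
By Lemma~\ref{lem:potential}, $w\cdot d=0$. So $w_k>0$ implies $d_k=0$, and then $u_k,v_k\le0$. Thus $\delta_c[P]$ and $\delta_c[Q]$ are nonpositive, and hence zero.

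\medskip\noindent\textbf{Case 2: $N=\infty$.} Write $h(y)=h(0)+\int\ind_{y\ge z}\,\nu(dz)$, where $\nu$ is a finite measure on $(0,1)$. Let $w(z)=\delta_c[(\cdot-z)_+]\ge0$ and $e(z)=\delta_c[\ind_{[z,1]}]$. By Lemma~\ref{lem:potential}, $\int w\,d\nu=\delta_c[W]=0$, so $w$ vanishes $\nu$-almost everywhere. The left derivative of $w$ is $-e$, and it is nonpositive at each zero of $w$. Hence $e\ge0$ holds $\nu$-almost everywhere. Using $y\ind_{y\ge z}=(y-z)_++z\ind_{y\ge z}$ and $Q=P-h$, we get
\[
\delta_c[P]=\int z\,e(z)\,\nu(dz),\qquad\delta_c[Q]=-\int(1-z)\,e(z)\,\nu(dz).
\]
Since $\delta_c[Q]\ge0$, the function $e$ vanishes $\nu$-almost everywhere, and both gains are zero. This proves the theorem.

\medskip
For the remark, note that \eqref{eq:second} does not use $w\ge0$. If $N=3$, then $u+v=2d-(d_1+d_2)(1,1)$. A tie-free expansion therefore satisfies $\delta_c[P]+\delta_c[Q]=-(d_1+d_2)(w_1+w_2)$. Here $w_1+w_2$ is the change in the expected number of pairs who both act, which equals $\frac32(\pi_\F(c)-\pi_\G(c))$. Since $d_1+d_2>0$, the first claim follows.

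If $N=4$ and $h=\ind_{A\ge1}$, then $d=(1,0,0)$, $u=(0,-1,0)$ and $v=(2,0,0)$. Use $w=(0,-1,2)$ in Appendix~\ref{app:finite}. The distribution function of a pair changes by $\frac\varepsilon6\big(\sum_kw_k\big)\psi(a)\psi(c)=\frac\varepsilon6\psi(a)\psi(c)$. \qed

\subsection{Proof of Theorem~\ref{thm:ties}}

Let $D$ be the law of $(s_1,s_2)$ under $\F$ minus its law under $\G$. It is symmetric and has zero marginals. Put $H(a,c)=D((-\infty,a]\times(-\infty,c])$, so that $\pi_\F(c)-\pi_\G(c)=2H(c,c)$.

Take a partition $-\infty=t_0<\dots<t_J=\infty$ with $t_k=c$, and let $I_j=(t_{j-1},t_j]\cap\R$. Define
\[
x_j=D(s_1\in I_j,\ s_2\le t_j),\qquad z_j=D(s_1\in I_j,\ s_2>t_{j-1}).
\]
By hypothesis, $x_j,z_j\ge-\eta\mu(I_j)$. Zero marginals and symmetry give
\[
x_j+z_j=D(I_j\times I_j),\qquad x_j-z_j=H(t_j,t_j)-H(t_{j-1},t_{j-1}).
\]
Since $H$ vanishes at both ends of the diagonal,
\[
2H(c,c)=\sum_{j\le k}(x_j-z_j)+\sum_{j>k}(z_j-x_j)\le\sum_jD(I_j\times I_j)+2\eta .
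\]
Along a refining sequence of partitions whose endpoints become dense, the sets $\bigcup_jI_j\times I_j$ decrease to the diagonal. So the last sum tends to $\tau$. This proves \eqref{eq:agree}. The lower bounds on $x_j$ and $z_j$ also give $\tau\ge-2\eta$.

For \eqref{eq:cdf}, by symmetry let $a\le c$. The hypothesis gives $H(a,c)\ge-\eta\ge-\frac\tau2-2\eta$. It also gives
\[
H(a,c)=H(a,a)+D(a<s_1\le c,\ s_2\le a)\le\big(\tfrac\tau2+\eta\big)+\eta .
\]

It remains to prove sharpness. If $\G$ has independent fair binary signals and $\F$ has identical fair binary signals, then $\eta=0$, and both sides of \eqref{eq:agree} equal $\frac12$ at a cutoff between the two values. So the coefficient of $\tau$ is optimal.

For the coefficient of $\eta$, take $N=2$ and $r\in(0,\frac14)$. Let $\psi\ge0$ be symmetric about $\frac12$ on $[0,1]$, with $\psi(s)^2=s^2/(4r)$ on $[0,2r]$ and $\psi(s)^2=s-r$ on $[2r,\frac12]$. Then $\psi$ is Lipschitz and $|\psi\psi'|\le\frac12$. Let $\G$ be uniform on $[0,1]^2$, and let $\F$ have density $1+\varepsilon\psi'(s_1)\psi'(s_2)$ for small $\varepsilon>0$. The conditional probability of $s_2\le c$ changes by $\varepsilon\psi'(s)\psi(c)$. This has the wrong sign only if $c<s<\frac12$ or $\frac12<s\le c$, and in both cases $\psi(c)\le\psi(s)$. So we may take $\eta=\varepsilon/2$. Here $\tau=0$ and $\pi_\F(\frac12)-\pi_\G(\frac12)=2\eta(1-2r)$. Letting $r\to0$ completes the proof. \qed

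\subsection{Proof of Proposition~\ref{prop:common}}

Posteriors over states are the same under $\F$ and $\G$, so sufficiency follows by averaging the third condition of Lemma~\ref{lem:sign} with the nonnegative weights $\beta(\theta)$.

Conversely, suppose that this condition fails for state $\theta^*$ and cutoff $c$. Write $B_\F(s)$, $B_\G(s)$ and $\Delta(s)$ for the beliefs and their difference at this state and cutoff. Take $\beta=\ind_{\theta=\theta^*}$. Divided by the posterior probability of $\theta^*$, the expected net payoff is $f(s)+B_\G(s)$ under $\G$ and $f(s)+B_\F(s)$ under $\F$. By choosing $\alpha$, we can make $f$ any element of
\[
\mathcal L=\operatorname{span}\{e^{(\theta-\theta^*)s}:\theta\in\Theta\},
\]
a space that contains the constants. Define
\[
r(s)=e^{(\min\Theta-\theta^*)(s-c)}-e^{(\max\Theta-\theta^*)(s-c)}\in\mathcal L .
\]
Then $r'<0$ and $r(c)=0$. So $c$ is an equilibrium exactly when the net payoff divided by $r$ is almost everywhere nonnegative. By continuity, $\Delta/r<0$ on a compact interval $I\not\ni c$ with an interior point $s_0$.

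A nonzero combination of $k$ distinct real exponentials has at most $k-1$ real zeros, counted with multiplicity. This follows from Rolle's theorem; see \citet{KS66}, from which we also take the device of a double zero. Choose four states that include the smallest and the largest. Choose a nonzero combination $q\in\mathcal L$ of their exponentials with $q(c)=q(s_0)=q'(s_0)=0$. Then all four coefficients are nonzero, $c$ is a simple zero, $s_0$ is a double zero, and there are no others. Hence $q/r$ has finite nonzero limits at $c$ and at $\pm\infty$. After changing the sign of $q$ if necessary, $q/r$ is nonnegative, vanishes at $s_0$, and is bounded away from zero outside $I$.

Let $g(s)=B_\G(s)-B_\G(c)$. The ratio $g/r$ is bounded near $c$ by the Lipschitz assumption. It is bounded elsewhere because $g$ is bounded and $r$ is strictly monotone. So, for large $M$, the function $(Mq+g)/r$ attains its minimum $\lambda$ over $\R\setminus\{c\}$ at some $\hat s\in I$. Take $f=Mq-\lambda r-B_\G(c)$. Then $(f+B_\G)/r\ge0$, so $c\in\Eq(\Gamma,\G)$. At $\hat s$ we have $(f+B_\F)/r=\Delta/r<0$, and by continuity $(f+B_\F)/r<0$ near $\hat s$. So $c\notin\Eq(\Gamma,\F)$. \qed

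\subsection{Proof of Proposition~\ref{prop:normal}}

Fix $\theta$ and $c$, and let $\Phi$ be the standard normal distribution function. Let $X_\rho$ be the probability that $s_i\le c$ given $Z$. Its mean does not depend on $\rho$, and
\[
\Pr(X_\rho\le y)=\Phi\Big(\frac{\sqrt{1-\rho}\,\Phi^{-1}(y)-c+\theta}{\sqrt\rho}\Big),\qquad0<y<1 .
\]
The distribution functions for $\rho$ and $\rho'$ meet at exactly one point of $(0,1)$. The function $w(z)=\E(X_{\rho'}-z)_+-\E(X_\rho-z)_+$ thus has exactly one critical point in $(0,1)$, and it vanishes at $0$ and $1$. So it has a strict constant sign on $(0,1)$.

If $N=\infty$, then $\delta_c[W]=\int w\,d\nu\ne0$, with $\nu$ as in the proof of Theorem~\ref{thm:sm}. If $N<\infty$, let $b(y)=\E\,W(\mathrm{Bin}(N,y))$. Then $b''(y)=N(N-1)\E\,d_{1+\mathrm{Bin}(N-2,y)}>0$ on $(0,1)$, and $\delta_c[W]=\int_0^1wb''\ne0$. Both structures are tie-free, so by Lemma~\ref{lem:potential} neither expands the other. This proves the first claim.

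For the second, the marginal density in state $\theta$ is proportional to $e^{\theta s}e^{-s^2/2}$. Each belief $B(s,c)$ is the expectation of a bounded function of $Z$ under a normal law with fixed positive variance and with mean affine in $s$. It is therefore smooth in $s$, and Proposition~\ref{prop:common} applies. \qed

\end{document}
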